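# Timing Anomalies Make Rate-Monotonic Analysis of Harmonic Periodic Segmented Self-Suspending Tasks PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin et al. gave two run-time treatments that remove the timing anomalies of periodic segmented self-suspending tasks. After treatment, a single nominal schedule decides schedulability. We ask how hard it is to tell whether a task set needs a treatment, and whether the treatment makes exact analysis easier. We consider synchronous periodic tasks with constrained deadlines and binary-encoded integer parameters, under preemptive rate-monotonic scheduling on one processor.

For harmonic periods, schedulability with treatment is decidable in polynomial time, whereas schedulability without treatment is PSPACE-complete. Hardness holds for task sets with a feasible nominal schedule, implicit deadlines and arbitrarily small utilization. If one non-suspending task breaks harmonicity, the nominal test itself becomes PSPACE-complete. Both hardness results use at most nine segments per task with release jitter, or eleven without. The PSPACE upper bound allows real-valued actual execution times, suspension times and jitters. We also construct harmonic sets of $n+4$ tasks that can miss a deadline, but only if at least $2^n$ jobs deviate from their nominal behavior.

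## I. Introduction

A task that waits for an accelerator or an I/O device leaves the processor to other tasks in the meantime. Such self-suspension invalidates much of classical schedulability analysis [1]. One reason is the presence of *timing anomalies*: a job can finish later because another job was released sooner, executed less, or resumed earlier.

Two tasks suffice for an example. Let $\tau_1$ have period 4, execution time 1 and release jitter at most 1. Let $\tau_2$ have period and deadline 8, with two unit segments separated by a suspension of length at most 6. Under rate-monotonic (RM) scheduling with all parameters maximal, $\tau_2$ executes in $[0,1)$ and $[7,8)$. If the first job of $\tau_1$ has no jitter, then $\tau_2$ starts at time 1 and misses its deadline.

Lin et al. [2], [3] start from the *nominal schedule*, in which all parameters are maximal. Their first treatment holds each segment back until its nominal release time. Their second reorders the segment priorities by nominal finishing time. Under either one, a task set is schedulable exactly when its nominal schedule is feasible, which they check by simulating a hyperperiod.

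A treatment requires tables and operating-system support. A designer with a feasible nominal schedule may therefore ask whether the task set needs a treatment at all. We determine the complexity of this question and compare it with that of the nominal test. Table I summarizes the answer.

**Table I.** Exact RM schedulability of synchronous periodic segmented self-suspending tasks (one processor, constrained deadlines, binary encoding).

| Periods | Without treatment | With treatment |
|---|---|---|
| harmonic | PSPACE-complete | polynomial time |
| harmonic except for one non-suspending task | PSPACE-complete | PSPACE-complete |
| arbitrary | PSPACE-complete | PSPACE-complete |

**Contributions:**

- For harmonic periods under RM, the nominal test takes polynomial time, and both treatments need only one table entry per segment of a task (Theorem 4).
- For any task-level fixed priorities, schedulability without treatment is in PSPACE, although time is continuous (Theorem 6).
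- Under RM, deciding whether an anomaly can cause a deadline miss is PSPACE-hard, even if all periods are powers of two and the nominal schedule is feasible (Theorem 14). A miss can require exponentially many deviating jobs (Corollary 15).
- Under RM, the nominal test is PSPACE-hard if a single period is not a power of two (Theorem 16).

Section VI-C gives the corresponding statements for earliest-deadline-first (EDF) scheduling.

## II. System Model and Background

We use the model of [3] on one preemptive processor. Section II-A describes tasks and schedules, and Section II-B states the two decision problems.

### A. Tasks and Schedules

A task $\tau$ has a period $T_\tau$, a relative deadline $D_\tau\le T_\tau$ and a maximum release jitter $\mathcal J_\tau\ge0$. It consists of $M_\tau$ computation segments, numbered from 0, and is described by
$$(C^0_\tau,S^0_\tau,C^1_\tau,\dots,S^{M_\tau-2}_\tau,C^{M_\tau-1}_\tau).$$
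Here $C^j_\tau>0$ is a worst-case execution time (WCET) and $S^j_\tau>0$ is a maximum suspension time. All parameters are integers written in binary. Deadlines are *implicit* if $D_\tau=T_\tau$ for every task. Periods are *harmonic* if each divides every larger one. The *hyperperiod* $H$ is their least common multiple.

Jobs of $\tau$ *arrive* at times $0,T_\tau,2T_\tau,\dots$. A *scenario* assigns to each job, independently, a real jitter in $[0,\mathcal J_\tau]$, real execution times in $(0,C_\tau^j]$ and real suspension times in $(0,S_\tau^j]$.

Segment 0 is *released* when the jitter has elapsed after the arrival. Segment $j+1$ is released when suspension $j$ has elapsed after segment $j$ finishes. For a segment $\gamma$ of a job, we write $r_\gamma$, $s_\gamma$ and $f_\gamma$ for its release, starting and finishing times, and $C_\gamma$ for its WCET. It is *ready* during $[r_\gamma,f_\gamma)$.

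Under task-level fixed priorities, the processor executes a ready segment of the highest-priority task that has one. RM gives higher priority to shorter periods. Within a task, earlier jobs take precedence, which matters only after a deadline miss. A job *misses* its deadline if it finishes strictly after it.

Every scenario determines an *online schedule*. The *nominal schedule* belongs to the scenario in which all values are maximal. A schedule is *feasible* if no job misses its deadline. We call an instant *free* for a task if no higher-priority task executes at that instant.

**Observation 1.** Let $\gamma$ be a segment released at or before time $\rho$, and suppose the earlier jobs of its task finish before its job arrives. If $[\rho,t)$ contains at least $C_\gamma$ free time, then $f_\gamma\le t$.

### B. Decision Problems

**Definition 2.** Given a task set and its priorities, NOMINAL asks whether the nominal schedule is feasible. UNTREATED asks whether every online schedule is feasible.

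**Theorem 3** (Lin et al. [3]). Under segment release time enforcement, and under segment priority modification, no segment finishes later in any scenario than in the nominal schedule. A task set is schedulable with either treatment if and only if its nominal schedule is feasible.

Thus NOMINAL is the schedulability problem with treatment. A task set needs a treatment, and is rescued by it, exactly when NOMINAL holds and UNTREATED fails.

## III. Timing Anomalies and Exact Analyses

The closest earlier results fall into three groups.

- *Hardness with self-suspension.* Ridouard et al. [4] exhibited anomalies and proved that deciding the existence of a feasible schedule is strongly NP-hard. For sporadic segmented tasks with given fixed priorities, Chen [5] proved strong coNP-hardness; see also Mohaqeqi et al. [6]. Chen's reduction has a single suspending task. Its use of a short-period task to turn a small delay into a large one is a precursor of our clock task.
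- *Harmonic periods.* Without suspension, exact analysis is polynomial [7], and fixed-priority response times remain computable in polynomial time with release jitter [8]. Günzel et al. [9] give exact tests and optimal priority assignments for synchronous harmonic tasks with *dynamic* self-suspension, where only total execution and suspension times are bounded.
- *Exact tests for periodic segmented tasks.* Yalcinkaya et al. [10] use timed automata for non-preemptive segments. Lin et al. [2], [3] use hyperperiod simulation under their treatments.

Pinwheel scheduling was recently shown to be PSPACE-complete [11]. That problem asks whether a schedule exists, whereas our scheduler is fixed. We are not aware of an earlier PSPACE-hardness result for either problem in Definition 2.

We reduce from *quantified subset sum*, which is PSPACE-complete by Travers [12]. An instance consists of nonnegative binary integers $w_1,\dots,w_n,K$ and quantifiers $Q_i\in\{\forall,\exists\}$. It asks whether
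$$\Phi:\qquad Q_ny_n\in\{0,1\}\ \cdots\ Q_1y_1\in\{0,1\}:\quad \sum_{i=1}^n w_iy_i=K$$
is true. Put $W=\sum_i w_i$. Deleting variables of weight zero and discarding trivial cases, we may assume $n\ge2$, $w_i\ge1$ and $K\le W$.

Lohrey [13] uses the same problem for compressed subsequence checking, evaluating the tree of $\Phi$ by a sequence of monotone maps. Our segments also act as monotone maps, from release times to finishing times. The additional difficulty here is that a job cannot influence the higher-priority jobs that represent its subformulas. Those jobs may also run any of their segments early.

## IV. Upper Bounds

In this section the tasks $\tau_1,\dots,\tau_m$ are indexed by decreasing priority. Section IV-A treats NOMINAL, and Section IV-B treats UNTREATED.

### A. Analysis with Treatment

The nominal behavior of $\tau_i$ repeats long before the hyperperiod ends, and it can be computed without listing the higher-priority jobs. Define
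$$H_i=\operatorname{lcm}(T_{\tau_1},\dots,T_{\tau_i}),\qquad L=\sum_{i=1}^m M_{\tau_i}\,H_i/T_{\tau_i}.$$

**Theorem 4.** For task-level fixed priorities, NOMINAL can be decided with $O(mL\log(L+1))$ arithmetic operations on integers of polynomial length, once the $H_i$ are computed. If the answer is positive, the algorithm returns a table of $L$ entries. Every nominal release or finishing time of $\tau_i$ is a tabulated value plus a multiple of $H_i$.

Under RM with harmonic periods, $L=\sum_iM_{\tau_i}$, so the running time is polynomial.

*Proof.* Let $F_i(t)$ be the amount of time in $[0,t)$ during which none of $\tau_1,\dots,\tau_i$ executes in the nominal schedule. Thus $F_0(t)=t$. For a continuous nondecreasing function $F$, put $F^-(v)=\min\{t\ge0:F(t)\ge v\}$, with $\min\emptyset=\infty$.

Suppose $\tau_1,\dots,\tau_{i-1}$ meet their deadlines. We process, in chronological order, the segments of the jobs of $\tau_i$ arriving in $[0,H_i)$. The release time of a segment $\gamma$ follows from the arrival time or from the preceding finishing time. We compute
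$$u_\gamma=F_{i-1}(r_\gamma),\qquad f_\gamma=F_{i-1}^-(u_\gamma+C_\gamma),$$
and reject at the first deadline miss.

If there is no miss, no job of $\tau_1,\dots,\tau_i$ is left over at time $H_i$. Their schedule therefore repeats with period $H_i$.

Let $A_i=F_{i-1}(H_i)$. The intervals $[u_\gamma,u_\gamma+C_\gamma)$ are disjoint subsets of $[0,A_i)$. Let $\varphi_i(v)$ be the measure of the part of $[0,v)$ not covered by these intervals or their translates by multiples of $A_i$. Then
$$F_i=\varphi_i\circ F_{i-1},\qquad F_i^-=F_{i-1}^-\circ\varphi_i^-.$$
With stored prefix sums, evaluating $\varphi_i$ or $\varphi_i^-$ takes one division and one binary search. Each of the $L$ segments needs $O(m)$ such evaluations.

An intermediate value above $H_i$ already implies a miss, because $\varphi_j^-(v)\ge v$ for all $j$. Hence all numbers have polynomial length. ∎

The evaluation in [3] uses the automotive periods $\{1,2,5,10,20,50,100,200,1000\}$. Under RM these satisfy $H_i\le2T_{\tau_i}$, so two entries per segment of a task suffice.

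### B. Analysis without Treatment

A scenario contains exponentially many real numbers, so simulation alone does not give a space bound. We first show that shorter executions are never needed for a miss, and then bound the precision of the remaining choices.

The first step is a segmented counterpart of the weak sustainability result of Cerqueira et al. [14] for dynamic self-suspension. The second uses the idea behind clock regions [15].

**Lemma 5.** Let $R$ be one plus twice the number of segments of the jobs arriving in $[0,H)$. If some scenario causes a deadline miss, then a job arriving in $[0,H)$ misses its deadline in a scenario in which

- every segment executes for its WCET, and
- all jitters and suspension times are multiples of $1/R$.

*Proof.* Let $\tau_k$ be the highest-priority task that misses a deadline in some scenario. Fix such a scenario, and let $J$ be the first late job of $\tau_k$. Higher-priority tasks never carry work across a multiple of $H$. After shifting time, we may therefore assume that $J$ arrives in $[0,H)$.

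Let $\Gamma$ consist of the segments of $J$ and of all higher-priority jobs arriving in $[0,H)$. Then $J$ is also late when $\Gamma$ is scheduled alone. Conversely, suppose some values for $\Gamma$ make $J$ late when $\Gamma$ is scheduled alone. In any scenario extending these values, either $J$ or an earlier job of $\tau_k$ is late.

It thus suffices to consider schedules of the finite set $\Gamma$. By the choice of $k$, two segments of one task are never ready together in such a schedule.

**Step 1: Full execution times.** For small $\varepsilon>0$, define a new schedule, denoted by primes. All segments take their WCET, and first segments keep their release times. A segment $\gamma$ that follows $\omega$ after a suspension of maximum length $S$ is released at
$$r'_\gamma=\min\bigl\{f'_\omega+S,\ \max\{r_\gamma,\ f'_\omega+\varepsilon\}\bigr\}.$$
This suspension time is legal. Below, $O(\varepsilon)$ hides constants that depend only on the original schedule. We prove two claims by induction over tasks in priority order, and over the segments of each job:

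1. $f'_\gamma\ge f_\gamma-O(\varepsilon)$.
2. Throughout $[r_\gamma,f_\gamma)$, except on a set of measure $O(\varepsilon)$, the job of $\gamma$ has a ready segment in the new schedule.

An instant is free exactly when no higher-priority segment is ready. By claim 2 for the higher-priority tasks, only $O(\varepsilon)$ time is newly free for $\gamma$. Also $r'_\gamma\ge r_\gamma-O(\varepsilon)$. This is immediate for first segments, and otherwise follows from claim 1 for $\omega$ and $r_\gamma\le f_\omega+S$.

For all sufficiently small $\delta>0$, the original schedule executes $\gamma$ throughout $[f_\gamma-\delta,f_\gamma)$. Hence the new schedule gives $\gamma$ at most $C_\gamma-\delta+O(\varepsilon)$ service before $f_\gamma-\delta$. Taking $\delta$ to be a sufficiently large constant multiple of $\varepsilon$ proves claim 1.

For claim 2, let $t\in[r_\gamma,f'_\gamma)$ be an instant at which the job has no ready segment in the new schedule. Its first segment has been released by then. So $t\in[f'_\eta,r'_\xi)$ for consecutive segments $\eta,\xi$ of the job, with $\xi$ no later than $\gamma$. Since $r'_\xi>t\ge r_\xi$, the release rule forces $r'_\xi\le f'_\eta+\varepsilon$. Such instants therefore have total measure $O(\varepsilon)$. Together with claim 1, this proves claim 2.

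By claim 1, $J$ remains late for sufficiently small $\varepsilon$.

**Step 2: Bounded precision.** Take the schedule from Step 1 and drop the primes. Its release and finishing times have at most $R-1$ distinct nonzero fractional parts. Hence there is an increasing piecewise linear bijection $h$ of the time axis that maps all these times to multiples of $1/R$ and satisfies
$$h(0)=0,\qquad h(t+1)=h(t)+1.$$
Apply $h$ to the whole schedule. This preserves the arrival times, the priority rule, positivity of suspensions, the integer bounds on jitters and suspensions, and the deadline miss.

It remains to check the execution times. The interval $[s_\gamma,f_\gamma)$ consists of the execution of $\gamma$ and of *complete* executions of higher-priority segments. Indeed, none of those segments is ready when $\gamma$ starts or just before $\gamma$ finishes. Thus $f_\gamma-s_\gamma$ is an integer, and $h$ preserves this length. By induction on priority, $h$ preserves the execution times of the enclosed segments. It therefore preserves that of $\gamma$. ∎

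**Theorem 6.** For task-level fixed priorities, NOMINAL and UNTREATED are in PSPACE.

*Proof.* Both $H$ and $R$ have polynomially many bits. A nondeterministic machine simulates $[0,H]$ in steps of $1/R$, guessing jitters and suspension times as it proceeds. It stores the current time and, for each task, the current phase and its remaining duration.

By Lemma 5, the machine can find a miss exactly when some scenario has one. Savitch's theorem [16] and closure of PSPACE under complement give the claim for UNTREATED. For NOMINAL, the simulation is deterministic. ∎

## V. Evaluating a Formula by Timing Anomalies

We now give one construction that yields both hardness results. Each quantifier is represented by a task, and a job of that task examines two jobs of the next higher-priority task.

An examination succeeds only if the examined job both starts early and finishes late. This is possible only if that job was itself delayed by successful examinations. In this way, $n$ quantifier tasks evaluate a tree with $2^n$ leaves.

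Section V-A defines the tasks. Section V-B bounds all online schedules, and Section V-C gives a schedule that attains the relevant bounds. Section V-D removes the release jitter.

### A. The Task Set

Besides the quantifiers $Q_1,\dots,Q_n$, the construction has the following integer parameters, which are fixed in Section VI:

- $N\ge2$, $Z\ge8$, $q\in\{1,Z-1\}$ and $0<p<(Z-5)N$;
- $2\le c_i\le Z-2$ and $d_i\ge0$, for $1\le i\le n$;
- $X_0,\dots,X_n$, with $X_n=1$, $X_{i-1}\ge X_i+d_i$ and $X_0<N$.

Let $b=12n+20$, and let $g\ge6b$ be a power of two. A *tick* is a multiple of $g$. Times near a tick are given as *offsets* from it, and its *vicinity* is the offset range $[-3b,3b)$. *Block* $z$ is the interval $[zNg,(z+1)Ng)$. We write
$$\langle z,x\rangle=(zN+x)g.$$
For $1\le x<N$, the vicinity of $\langle z,x\rangle$ lies inside block $z$.

There are $n+4$ tasks, all with implicit deadlines. Table II lists them by increasing period, which is their RM order.

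**Table II.** The tasks of the construction.

| Task | Period | Segment WCETs |
|---|---|---|
| clock | $g$ | $b$ |
| marker | $qNg$ | $1$ |
| gate $G_0$ | $ZNg$ | $2,1,1$ |
| gate $G_i$, $1\le i\le n$ | $Z^{i+1}Ng$ | $2$, then eight segments of $1$ |
| observer | $Z^{n+2}Ng$ | $1,1,1$ |

The clock and the marker have no jitter. The clock executes within offsets $[0,b)$ of each tick. A marker job executes within offsets $[0,b+1)$ of the block boundary at which it arrives.

For each other task, we assign an increasing sequence of ticks $t_0,t_1,\dots$ to its segments, measured from the arrival of the job. We also specify constants $\sigma_j$ and set
$$S^j=t_{j+1}-t_j-\sigma_j .$$
All $\sigma_j$ are at most $b+2$, so $S^j>0$. Offsets of segment $j$ always refer to $t_j$. Consequently,

$$\text{release offset of segment }j+1\ \le\ (\text{finishing offset of segment }j)-\sigma_j,\tag{1}$$

with equality if the suspension is maximal.

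The ticks of $G_i$ depend on an *argument* $x\in\{1,\dots,X_i\}$. Their differences do not, so the suspension bounds are well defined.

**Gate $G_0$.** Its ticks are $\langle1,x\rangle$, $\langle1,x+p\rangle$ and $\langle Z-4,x\rangle$, with $\sigma_0=b+1$ and $\sigma_1=b+2$. Its first and last ticks lie in blocks $a_0=1$ and $e_0=Z-4$.

**Gate $G_i$, $i\ge1$.** Put $Y=Z^i$, which is the period of $G_{i-1}$ in blocks. Table III gives the ticks and constants. The first and last ticks lie in blocks $a_i=Y-2$ and $e_i=(c_i+1)Y-1$.

**Table III.** Gate $G_i$. The last two columns are proved in Lemma 9.

| $j$ | $t_j$ | $\sigma_j$ | Release offset at most | Finishing offset at most |
|---|---|---|---|---|
| 0 | $\langle Y-2,\ x\rangle$ | $b+1$ | $0$ | $b+2$ |
| 1 | $\langle Y-1,\ x\rangle$ | $b+2$ | $1$ | $b+1$ |
| 2 | $\langle Y+a_{i-1},\ x\rangle$ | $b$ | $-1$ | $b+10$ |
| 3 | $\langle Y+e_{i-1},\ x\rangle$ | $b+2$ | $10$ | $b+11$ |
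| 4 | $\langle 2Y-2,\ x\rangle$ | $b+1$ | $9$ | $b+1$ |
| 5 | $\langle 2Y-1,\ x\rangle$ | $b+2$ if $Q_i=\forall$; $1-b$ if $Q_i=\exists$ | $0$ | $b+1$ |
| 6 | $\langle c_iY+a_{i-1},\ x+d_i\rangle$ | $b$ | $2b$ | $2b+11$ |
| 7 | $\langle c_iY+e_{i-1},\ x+d_i\rangle$ | $b+2$ | $b+11$ | $b+22$ |
| 8 | $\langle (c_i+1)Y-1,\ x\rangle$ | – | $20$ | $b+1$ |

For every $i\ge0$, the maximum jitter of $G_i$ is $\langle a_i,X_i\rangle-1$. Moreover,
$$1\le a_i<e_i\le Z^{i+1}-4.\tag{2}$$

**Observer.** Its ticks are
$$\langle Z^{n+1}+e_n,1\rangle,\qquad\langle Z^{n+2}-1,0\rangle,\qquad\langle Z^{n+2},0\rangle,$$
with $\sigma_0=\sigma_1=b+2$. Its maximum jitter equals its first tick. Its last tick is its deadline.

**Definition 7.** A *node of level $i$* is a pair $(J,x)$, where $J$ is a job of $G_i$ and $1\le x\le X_i$. Its ticks are those of $J$ with argument $x$.

For $i\ge1$, its *first child* is $(J',x)$ and its *second child* is $(J'',x+d_i)$. Here $J'$ and $J''$ are the jobs of $G_{i-1}$ that arrive $Z^i$ and $c_iZ^i$ blocks after $J$.

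A node of level 0 is *true* if a marker job arrives at its middle tick. A node of level $i\ge1$ is *true* if both children are true (when $Q_i=\forall$), or if at least one is (when $Q_i=\exists$).

In a given schedule, $(J,x)$ is *active* if segment 0 of $J$ is released strictly before the first tick of the node, and $J$ finishes strictly after its last tick.

The *root* of an observer job is the node $(J,1)$, where $J$ is the job of $G_n$ arriving $Z^{n+1}$ blocks after the observer job.

Truth does not depend on the schedule, whereas activity does. Ticks 2 and 3 of a node coincide with the first and last ticks of its first child. Ticks 6 and 7 coincide with those of its second child. The first tick of an observer job is the last tick of its root.

**Observation 8.** Let $1\le i\le n+1$. Suppose that, for all $j<i$, every job of $G_j$ finishes by the end of block $e_j$ of its period. Then none of $G_0,\dots,G_{i-1}$ executes in a block numbered $-1$, $-2$ or $-3$ modulo $Z^i$.

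For a node of level $i\le n$, the higher-priority execution in the vicinities of its ticks is therefore limited as follows:

- at ticks 0, 1, 4, 5 and 8, only the clock executes;
- at ticks 2 and 3, only the clock and the job of the first child execute;
- at ticks 6 and 7, only the clock and the job of the second child execute.

A child job executes for at most 10 time units in total.

The first statement follows from (2). For the list, note that none of these ticks is a block boundary, which excludes the marker. For $i\ge2$, the blocks $a_{i-1}$ and $e_{i-1}$ are congruent to $-2$ and $-1$ modulo $Z^{i-1}$. This excludes $G_0,\dots,G_{i-2}$ at ticks 2, 3, 6 and 7.

### B. Bounds for All Online Schedules

The next proof uses only upper bounds on release times, through Observation 1. It therefore also covers segments that execute briefly or are released long before their ticks.

**Lemma 9.** In every online schedule, the following hold for every node $(J,x)$ of level $i$.

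(a) If segment 0 is released before the first tick of the node, then $J$ finishes by offset $b+1$ of its last tick. In particular, every job of $G_i$ finishes by the end of block $e_i$ of its period.

(b) If $i\ge1$ and the node is active, then both children are active when $Q_i=\forall$, and at least one is active when $Q_i=\exists$.

(c) If the node is active, then it is true.

*Proof.* We use induction on $i$ and, within a level, on the arrival time of $J$. The second sentence of (a) follows from the first with $x=X_i$, by the jitter bound. Hence earlier jobs of the same task have finished when $J$ arrives.

**Base case ($i=0$):** Suppose segment 0 is released before its tick. It finishes by offset $b+2$. By (1), segment 1 is released by offset 1 and finishes by $b+2$. Segment 2 is released by 0 and finishes by $b+1$. This proves (a).

If no marker job arrives at the middle tick, segment 1 finishes by $b+1$. Segment 2 is then released by $-1$ and finishes by 0, so the node is inactive. This proves (c).

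**Induction step ($i-1\mapsto i$):** Observation 8 applies. Suppose segment 0 is released before its tick. We obtain the last two columns of Table III row by row, using (1) for releases and Observation 1 for finishing times.

For rows 0, 1, 4, 5 and 8, the offsets $[b,b+2)$ are free, and the release bound is at most $20\le b$. For row 2, the interval $[-1,b+10)$ has length $b+11$ and contains at most $b+10$ higher-priority execution. For rows 3, 6 and 7, any interval of length 11 within $[b,3b)$ contains one free unit. This proves (a).

For (b), we first establish the following claim.

> If segment 2 is released by offset $-1$ and the first child is inactive, then segment 3 finishes by offset $b+1$. The same holds for segments 6 and 7 and the second child.

There are two ways for the child to be inactive.

- Its segment 0 is not released before its first tick. Then $[-1,0)$ is free at tick 2, and segment 2 finishes by 0. Segment 3 is released by $-b$ and finishes by $-b+11$.
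- It finishes by its last tick. Then $[b,b+1)$ is free at tick 3. Segment 2 finishes by $b+10$, so segment 3 is released by $10\le b$ and finishes by $b+1$.

The argument for segments 6 and 7 is identical, since $\sigma_6=\sigma_2$. This proves the claim.

Now suppose the first child is inactive. By the claim and (1), segment 4 is released by $-1$ and finishes by 0. Segment 5 is then released by $-b-1$ and finishes by $-b$.

The conclusion of (b) can fail in three ways.

- **$Q_i=\forall$ and the first child is inactive.** Segment 6 is released by $-2b-2$ and finishes by $-2b+9\le0$. Segment 7 is released by $-b$ and finishes by $-b+11$.
- **$Q_i=\forall$ and the second child is inactive.** Segment 5 finishes by $b+1$, so segment 6 is released by $-1$. The claim applies.
- **$Q_i=\exists$ and both children are inactive.** Segment 6 is released by $-b-(1-b)=-1$. The claim applies.

In each case segment 7 finishes by $b+1$. Segment 8 is then released by $-1$ and finishes by 0, so the node is inactive. This proves (b). Statement (c) follows from (b) and the induction hypothesis. ∎

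**Lemma 10.** If an online schedule is infeasible, then some observer job has an active root, and a marker job arrives at the middle tick of that observer job.

*Proof.* By Lemma 9, only observer jobs can be late. Consider the first late one. By Observation 8, only the clock and the root job can interfere in the vicinity of its first tick. Only the clock and the marker can interfere in the vicinity of its middle tick. The last time unit before its deadline is free.

Segment 0 is released by offset 0. Since $X_n=1$, segment 0 of the root is always released before its first tick. By Lemma 9(a), the root finishes by offset $b+1$ of its last tick. Thus segment 0 of the observer finishes by $b+2$, and segment 1 is released by 0.

If the root is inactive, it finishes by its last tick. Then segment 0 finishes by $b+1$, and segment 1 is released by $-1$ and finishes by 0. If no marker job arrives at the middle tick, segment 1 finishes by $b+1$.

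In either case, segment 2 is released by offset $-1$ and meets the deadline, a contradiction. ∎

### C. A Schedule that Activates the True Nodes

We label the gate jobs from level $n$ downwards. Jobs of $G_n$ receive label 1. If a job $J$ of $G_i$, $i\ge1$, has label $x$, the two child jobs of $(J,x)$ receive labels $x$ and $x+d_i$. All remaining jobs of $G_{i-1}$ receive label $X_{i-1}$. This is consistent, because the two child jobs are distinct and lie within the period of their parent.

In the *canonical schedule*, a job of $G_i$ with label $x$ has jitter $\langle a_i,x\rangle-1$. All other values are maximal. If all $X_i$ equal 1, the canonical schedule is the nominal schedule.

**Lemma 11.** In the canonical schedule, let $J$ be a gate job with label $x$ such that $(J,x)$ is true. Then the last segment of $J$ executes during offsets $[b,b+1)$ of its last tick.

*Proof.* We refer every gate job to the ticks of its label. Its segment 0 is released at offset $-1$ and executes during $[-1,0)$ and $[b,b+1)$. Its segment 1 is released at offset 0 of the next assigned tick. Hence the job executes nothing else in the vicinity of its first tick.

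**Base case ($i=0$):** Segment 1 waits for the clock and the marker, and finishes at $b+2$. Segment 2 is released at 0 and executes during $[b,b+1)$.

**Induction step ($i-1\mapsto i$):** At its last tick, a true child occupies $[b,b+1)$ and then finishes. A false child is inactive by Lemma 9(c). Since its segment 0 was released before its first tick, it finishes by offset 0 of its last tick.

Segment 1 finishes at $b+1$, so segment 2 is released at $-1$. It waits for the clock and for segment 0 of the first child, and finishes at $b+2$.

The remaining offsets follow from (1), which now holds with equality. The table lists them as release → finish, for all cases in which $(J,x)$ is true.

| Segment | $\forall$, both children true | $\exists$, first child true | $\exists$, only second child true |
|---|---|---|---|
| 3 | $2\to b+2$ | $2\to b+2$ | $2\to b+1$ |
| 4 | $0\to b+1$ | $0\to b+1$ | $-1\to0$ |
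| 5 | $0\to b+1$ | $0\to b+1$ | $-b-1\to-b$ |
| 6 | $-1\to b+2$ | $2b\to2b+1$ | $-1\to b+2$ |
| 7 | $2\to b+2$ | $b+1\to b+2$ | $2\to b+2$ |
| 8 | $0\to b+1$ | $0\to b+1$ | $0\to b+1$ |

In every case, segment 8 executes during $[b,b+1)$. ∎

Call an observer job *critical* if its root is true and a marker job arrives at its middle tick.

**Lemma 12.** The following are equivalent:

1. Some online schedule is infeasible.
2. Some observer job is critical.
3. The canonical schedule is infeasible.

*Proof.* Statement 1 implies 2 by Lemmas 10 and 9(c), and 3 trivially implies 1.

Suppose an observer job is critical and the canonical schedule has no earlier miss. Segment 0 is released at offset 0 and, by Lemma 11, finishes at $b+2$. Segment 1 is released at 0, waits for the clock and the marker, and finishes at $b+2$. Segment 2 is then released exactly at the deadline, so the job is late. ∎

### D. Removing the Release Jitter

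A single extra segment cannot simply replace the jitter, because its own finishing time varies. A second extra segment lets the clock absorb this variation.

**Lemma 13.** The construction has a variant without release jitter, with the same periods and at most eleven segments per task, for which Lemmas 9–12 remain valid. In its nominal and canonical schedules, each original segment 0 has the same release time as before. If all $X_i$ equal 1, these two schedules still coincide.

*Proof.* We prefix two unit segments to each gate and to the observer, keeping the numbers of the original segments. The tick of the first new segment is the arrival time. The tick of the second is
$$t^*=\langle0,1\rangle\ \text{ for }G_0,\qquad t^*=\langle Z^i-3,1\rangle\ \text{ for }G_i\ (i\ge1),$$
and $t^*=\langle Z^{n+1}-3,1\rangle$ for the observer. Between the new segments we use $\sigma=b+1$. The suspension before segment 0 has maximum length $\mathcal J-t^*-(b+1)>0$, where $\mathcal J$ is the former maximum jitter.

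We add the following argument to the induction of Lemma 9, and likewise for the observer. When a job arrives, all earlier higher-priority jobs have finished. The higher-priority work in the vicinity of the arrival is thus at most $b+1+12(n+1)\le2b$. The first new segment finishes by offset $2b+1$, so the second is released by offset $b$. Only the clock interferes near $t^*$, by Observation 8. Hence the second new segment finishes by $b+1$, and segment 0 is released at most $\mathcal J$ after the arrival.

Now suppose all execution times and the first new suspension are maximal. The first new segment cannot finish before offset $b+1$. The second is therefore released at an offset in $[0,b]$ and finishes exactly at $b+1$. The next suspension can be chosen to reproduce the former nominal or canonical release time of segment 0. It is maximal exactly when the former jitter was maximal.

Finally, both new segments finish in a block before that of the job's original first tick. They add no interference to Observation 8, and the remaining arguments are unchanged. ∎

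In both variants, the utilization is at most $(b+2)/g$. Increasing $g$ makes it smaller than any fixed $U>0$. The task set is computable in time polynomial in $n$ and the bit lengths of the parameters.

## VI. Application of the Construction

It remains to encode the partial sums of $\Phi$. In Section VI-A, they are carried by the arguments $x$, and hence by the actual jitters. In Section VI-B, they are carried by the arrival times modulo the marker period.

### A. Harmonic Periods

**Theorem 14.** Under RM, UNTREATED is PSPACE-complete. For every fixed $U>0$, hardness holds for task sets that have

- implicit deadlines and utilization at most $U$,
- distinct periods that are all powers of two,
- at most nine segments per task, and
- a feasible nominal schedule.

Whenever a task set produced by the reduction can miss a deadline, it can do so with integer jitters and with all execution and suspension times maximal. Hardness also holds without release jitter if eleven segments per task are allowed.

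*Proof.* Membership is Theorem 6. Given $\Phi$, choose
$$Z=8,\quad q=1,\quad c_i=2,\quad d_i=w_i,\quad X_n=1,\quad X_{i-1}=X_i+w_i+1.$$
Let $N$ be the least power of two greater than $X_0=W+n+1$, and put $p=N-1-K$. The conditions of Section V-A hold, and all periods are powers of two.

Descend from any root, taking the first child at level $i$ if $y_i=0$ and the second if $y_i=1$. The resulting node of level 0 has argument $x=1+\sum_iw_iy_i$. A marker job arrives at every block boundary, so this node is true exactly when $N$ divides
$$x+p=N+\sum_iw_iy_i-K.$$
Since $|\sum_iw_iy_i-K|\le W<N$, this means $\sum_iw_iy_i=K$. Hence a root is true exactly when $\Phi$ is true.

The middle tick of every observer job is a block boundary. By Lemma 12, some online schedule is infeasible exactly when $\Phi$ is true, and the canonical schedule is then infeasible. As PSPACE is closed under complement, hardness follows.

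We finally check the nominal schedule. The children of a root have arguments at most $1+w_n<X_{n-1}$. In the nominal schedule, their segments 0 are released $\langle a_{n-1},X_{n-1}\rangle-1$ after arrival, which is after their first ticks. Both children are therefore inactive. By Lemma 9(b), every root is inactive, and by Lemma 10 the nominal schedule is feasible.

Lemma 13 gives the variant without jitter. ∎

Theorems 4 and 14 apply to the same harmonic task sets. Unless NP = PSPACE, no polynomial-time translation into SAT or mixed-integer linear feasibility gives an exact test for these task sets without treatment.

The next consequence needs no complexity assumption. It shows that exploring scenarios with only a few deviations from the nominal one can overlook every deadline miss.

**Corollary 15.** For every $n\ge2$, there is a harmonic implicit-deadline set of $n+4$ tasks, with $O(n)$-bit parameters and at most nine segments per task, that has the following properties under RM. Its nominal schedule is feasible, and some online schedule is infeasible. In every infeasible online schedule, at least $2^n$ jobs have less than their maximum jitter.

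*Proof.* The proof of Theorem 14 does not use positivity of the weights. Apply it with all quantifiers universal, all $w_i=0$ and $K=0$. This formula is true, so some online schedule is infeasible.

By Lemma 10, every infeasible schedule has an active root. By Lemma 9(b), all its $2^n$ descendants of level 0 are active. They belong to distinct jobs and have argument 1. Each of these jobs therefore has jitter below $\langle1,1\rangle$, whereas its maximum jitter is $\langle1,n+1\rangle-1$. ∎

### B. One Non-Harmonic Period

**Theorem 16.** Under RM, NOMINAL is PSPACE-complete. For every fixed $U>0$, hardness holds for implicit-deadline task sets of utilization at most $U$ in which all periods but one are powers of two. The exceptional task has a single segment of WCET 1 and no jitter. The other tasks have at most nine segments with release jitter, or at most eleven without. UNTREATED has the same answer as NOMINAL on the task sets produced by the reduction.

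*Proof.* Membership is Theorem 6. Given $\Phi$, let $Z$ be the least power of two with $Z\ge n+W+4$. Choose
$$N=2,\quad q=Z-1,\quad c_i=1+w_i,\quad d_i=0,\quad X_i=1,$$
and
$$p=2u-1,\qquad\text{where } u=Z-3-n-K.$$
Since $n\ge2$, $w_i\ge1$ and $0\le K\le W$, we have $Z\ge8$, $2\le c_i\le Z-2$ and $1\le u\le Z-5$. Thus the conditions of Section V-A hold. Only the marker period is not a power of two.

All $X_i$ equal 1, so the canonical schedule is nominal. By Lemma 12, NOMINAL and UNTREATED both fail exactly when some observer job is critical.

All congruences below are modulo $Z-1$, so $Z\equiv1$. A marker job arrives at the start of block $z$ exactly when $z\equiv0$.

Consider the observer job arriving at block $kZ^{n+2}$. Its middle tick starts block $(k+1)Z^{n+2}-1\equiv k$. Hence only jobs with $k\equiv0$ can be critical.

For such a job, descend from its root along the choices $y_n,\dots,y_1$. The resulting node of level 0 has its middle tick $\langle1,2u\rangle=\langle1+u,0\rangle$ after its arrival. This tick starts block
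$$kZ^{n+2}+Z^{n+1}+\sum_{i=1}^n(1+w_iy_i)Z^i+1+u\ \equiv\ n+2+u+\sum_iw_iy_i\ \equiv\ \sum_iw_iy_i-K.$$
Since $|\sum_iw_iy_i-K|\le W<Z-1$, the node is true exactly when $\sum_iw_iy_i=K$.

Thus a critical observer job exists exactly when $\Phi$ is true. Lemma 13 again gives the variant without jitter. ∎

### C. Earliest-Deadline-First Scheduling

Lin et al. [3] also generate nominal schedules by EDF.

**Corollary 17.** Consider EDF with ties broken in favor of shorter periods, and then by a fixed task order.

(a) For harmonic periods and implicit deadlines, NOMINAL is decidable in polynomial time and UNTREATED is PSPACE-complete.

(b) For constrained deadlines, NOMINAL is PSPACE-complete, even if all tasks but one have implicit deadlines and periods that are powers of two.

*Proof.* With harmonic periods and implicit deadlines, the current job of a shorter-period task never has a later deadline than the current job of a longer-period task. Hence, in every scenario, EDF and RM agree until the first miss. Part (a) follows from Theorems 4 and 14.

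For (b), membership follows by simulation. For hardness, take the task set of Theorem 16 and give the marker relative deadline $g$. Its jobs still meet their deadlines under RM. Before the first miss, a pending marker job has the same deadline as the current clock job, and no other pending job has an earlier one. So EDF and RM again agree until the first miss. ∎

## VII. Conclusion and Future Work

For harmonic periodic segmented self-suspending tasks under RM, eliminating timing anomalies lowers the complexity of exact analysis from PSPACE-complete to polynomial. Unless P = PSPACE, computing a treatment is therefore easier than deciding whether it is needed. This gain depends on the periods, since one non-harmonic task makes the nominal test PSPACE-complete as well.

Our hardness results use exponentially large periods and are not strong hardness results. For harmonic periods this is unavoidable unless coNP = PSPACE. With unary parameters the hyperperiod is polynomially bounded, and Lemma 5 places UNTREATED in coNP.

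We do not know whether a single suspension per task suffices for PSPACE-hardness. The construction also relies on strictly periodic arrivals, so it does not settle the complexity of the sporadic segmented model.

## References

[1] J.-J. Chen et al. Many suspensions, many problems: a review of self-suspending tasks in real-time systems. *Real-Time Systems* 55(1):144–207, 2019.

[2] C.-C. Lin, M. Günzel, J. Shi, T. T. Seidl, K.-H. Chen, J.-J. Chen. Scheduling periodic segmented self-suspending tasks without timing anomalies. RTAS, pp. 161–173, 2023.

[3] C.-C. Lin, M. Günzel, J. Shi, T. T. Seidl, K.-H. Chen, J.-J. Chen. Eliminating timing anomalies in scheduling periodic segmented self-suspending tasks with release jitter. arXiv:2409.09061, 2024.

[4] F. Ridouard, P. Richard, F. Cottet. Negative results for scheduling independent hard real-time tasks with self-suspensions. RTSS, 2004.

[5] J.-J. Chen. Computational complexity and speedup factors analyses for self-suspending tasks. RTSS, pp. 327–338, 2016. See also arXiv:1605.00124.

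[6] M. Mohaqeqi, P. Ekberg, W. Yi. On fixed-priority schedulability analysis of sporadic tasks with self-suspension. RTNS, 2016.

[7] V. Bonifaci, A. Marchetti-Spaccamela, N. Megow, A. Wiese. Polynomial-time exact schedulability tests for harmonic real-time tasks. RTSS, 2013.

[8] M. A. Deppert, K. Jansen. The power of duality: response time analysis meets integer programming. arXiv:2210.02361, 2022.

[9] M. Günzel, M. Sudvarg, M. Deppert, A. Li, N. Zhang, J.-J. Chen. Optimal priority assignment for synchronous harmonic tasks with dynamic self-suspension. RTAS, 2025.

[10] B. Yalcinkaya, M. Nasri, B. B. Brandenburg. An exact schedulability test for non-preemptive self-suspending real-time tasks. DATE, 2019.

[11] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

[12] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science* 369:211–229, 2006.

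[13] M. Lohrey. Compressed subsequence checking is PSPACE-complete. arXiv:2609.14490, 2026.

[14] F. Cerqueira, G. Nelissen, B. B. Brandenburg. On strong and weak sustainability, with an application to self-suspending real-time tasks. ECRTS, 2018.

[15] R. Alur, D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2):183–235, 1994.

[16] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192, 1970.
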